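# One-Hot Optima Are Necessary for Tolerating Instance-Dependent Label Noise in Sigmoid, Tanh and SiLU Networks, However Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses, asymmetric losses and $\epsilon$-softmax all resist label noise by keeping the optimal output at or near a one-hot vector. One may hope that a large network makes this unnecessary, since cross entropy (CE) recovers the clean classifier when it is minimized over all functions. We prove that, in the worst case over instance-dependent noise, size does not help.

Consider a continuous, calibrated, nonincreasing loss $\ell(p_y)$ and a fully connected sigmoid, tanh or SiLU network with unconstrained weights, at least two inputs and hidden widths at least three. For each such architecture we construct a linearly separable problem on which every near-minimizer of the noisy risk has clean error at least $J/(2(J+\Delta))-\varepsilon$. The explicit quantities $J$ and $\Delta$ depend only on the loss and the noise level. For two classes the bound is tight within a factor of four. For CE with flip rates at most 30% it is 29.9%, at every width and depth.

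Consequently, such a loss is noise-tolerant for these networks exactly when the one-hot output stays optimal under noise. With three or more classes, it cannot also be All-$k$ calibrated. For ReLU networks with $D$ hidden layers, of a common width between ten and the input dimension, we prove the same characterization with a lower bound of order $1/D$.

## 1 Introduction

Deep neural networks are often trained on labels that contain mistakes, and a popular remedy is to change the loss function. The classical sufficient condition for noise tolerance is symmetry [2]:

$$\sum_{k=1}^K L(f(x),k)=\text{constant}.$$

Asymmetric losses [3] ask only that the one-hot vector of the clean label remain optimal after noise is added. Sparse regularization [4] and the $\epsilon$-softmax of Wang et al. [1] move the outputs toward one-hot vectors directly. These methods can reduce fitting ability. Moreover, the symmetric and asymmetric losses listed in [1, Table 1] all fail to be consistent for some top-$k$ error.

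It is less clear that this price has to be paid. The counterexample of Long and Servedio [5] concerns linear models, and Mansour et al. [6] attribute the failure to the model class. Over all measurable functions, every calibrated loss recovers the dominant label [7]. Błasiok et al. [8] show that, for each distribution, minimizing a proper loss gives a multicalibrated network at all but a few sizes. They prove their matching lower bound for juntas and leave neural networks open. Kim et al. [9] conjecture that CE is suboptimal for deep classifiers when class probabilities are not extreme, and the boundary-based guarantees for CE in [9, 10] require further conditions on the distribution. This leads to the question: *can a sufficiently large network replace the one-hot condition?*

We show that it cannot, for the losses and architectures specified below. Unless its optimum is one-hot, a loss rewards the network for predicting the noise. We build a noise pattern whose prediction occupies every parameter:

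> **Step 1.** Take a generic network of the given architecture and place close pairs of points along its decision boundary, with each pair transversal to it.
>
> **Step 2.** Give all these points one clean label. In each pair, use flip rate $0$ at one point and $\eta$ at the other.
>
> **Step 3.** Add two points with different clean labels, placed so that separating them confidently forces the network to give up the pairs.

Our contributions are as follows.

- For sigmoid, tanh and SiLU networks we prove a lower bound on the worst-case clean error that does not depend on width or depth. For two classes it is tight within a factor of four. For bounded losses, a size-independent bound holds even on two well-separated clusters.
- We deduce that the asymmetric condition of [3] is necessary as well as sufficient, and that it excludes All-$k$ calibration when $K\ge3$.
- We extend the lower bound to empirical minimizers and, with weaker constants, to ReLU networks whose width lies between ten and the input dimension.

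## 2 Preliminary

**Problem Formulation.** Inputs lie in $\mathbb R^d$ and there are $K\ge2$ classes. The classifier is $f=\mathrm{softmax}\circ h$, where $h$ is a fully connected network with an affine output layer. Its $P$ weights and biases range over $\mathbb R$. We call the architecture *smooth* if $d\ge2$, it has at least one hidden layer, all hidden widths are at least $3$, and the activation is the sigmoid, tanh or SiLU, $z/(1+e^{-z})$.

We study losses $L(f(x),y)=\ell(f(x)_y)$. The function $\ell:[0,1]\to[0,\infty]$ is continuous, nonincreasing, finite on $(0,1]$ and zero exactly at $1$. With $0\cdot\infty=0$, put

$$H(r)=\min_{p\in[0,1]}\ (1-r)\ell(p)+r\ell(1-p).$$

The function $H$ is continuous, concave and symmetric about $1/2$, and $H(0)=0$. The loss is *admissible* if it is also calibrated, meaning that $H(r)<H(1/2)$ for $r<1/2$. This holds whenever $\ell'(1/2)<0$. Examples include CE, focal loss, generalized CE (GCE) [13], symmetric CE and the mean absolute error (MAE).

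**Label Noise Model.** The clean label is a function $y(x)$. The observed label $\tilde y$ differs from it with probability $r(x)\le\eta$, where $0<\eta<1/2$. The flip rate and the wrong label may both depend on $x$. A *halfspace problem* has bounded support and two clean classes, separated by a hyperplane with positive margin.

**Expected Risk and Noise Tolerance.** The noisy risk is $R(f)=\mathbb E\,\ell(f(x)_{\tilde y})$. The clean error $\mathrm{err}(f)$ is the probability that $\arg\max_k f(x)_k\ne y(x)$, with any rule for ties. A *$\tau$-minimizer* is a network whose risk is within $\tau$ of the infimum over the architecture.

A loss is *noise-tolerant at level $\eta$* for an architecture if, on every halfspace problem, the largest clean error of a $\tau$-minimizer tends to zero with $\tau$. Asking this only for halfspace problems makes our lower bounds stronger.

**All-$k$ Calibration.** A loss is top-$k$ calibrated if, for every label distribution, outputs that fail to preserve its top $k$ classes have risk bounded away from the optimum [11]. It is All-$k$ calibrated if this holds for every $k$ [1, 12].

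## 3 Methodology and Theoretical Investigation

All proofs are in Appendix B.

### 3.1 Robustness

Two numbers govern the results:

$$J=\max_{t\in[0,1]}\ \big[H(t\eta)-tH(\eta)\big],\qquad \Delta=H(1/2)-H(\eta)>0.$$

Both are values of information in the sense of DeGroot [19]. The number $J$ is the most that the loss gains from knowing the flip rate, and $\Delta$ is what it gains from knowing the clean label. For $K$ classes we also use

$$V(r)=\inf_{0<p<1}\Big[(1-r)\ell(p)+r\,\ell\Big(\frac{1-p}{K-1}\Big)\Big],\qquad J_K=\sup_{t\in[0,1]}\big[V(t\eta)-tH(\eta)\big].$$

Note that $J_2=J$.

**Lemma 1.** *For an admissible loss, $J=0$ and $J_K=0$ are each equivalent to*

$$(1-\eta)\ell(p)+\eta\,\ell(1-p)\ \ge\ \eta\,\ell(0)\quad\text{for all }p\in[0,1].\tag{1}$$

Condition (1) says that the one-hot output is optimal at flip rate $\eta$. It is the asymmetric condition of [3] for the weights $(1-\eta,\eta)$.

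**Upper Bound.** Call the clean label *representable* if, for every $s\in\mathbb R$, the logits $s\,e_{y(x)}$ can be approximated uniformly on the support by networks of the architecture. The following bound is a standard calibration argument [7]. Its case $J=0$ is essentially known [3].

**Theorem 1.** *For an admissible loss and a representable clean label, every $\tau$-minimizer satisfies $\mathrm{err}(f)\le(J_K+\tau)/\Delta$. Halfspace problems are representable by every architecture in Theorems 2 and 3.*

This bound makes no use of spare capacity. Our main theorem shows that, for two classes, no amount of spare capacity improves it by more than a constant factor.

**Theorem 2 (Size-Independent Lower Bound).** *Let the loss be admissible with $J>0$, and let $\varepsilon>0$. There are $\tau,C>0$, depending only on $(\ell,\eta,\varepsilon)$, such that the following hold for every smooth architecture and every $K\ge2$.*

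*(a) There is a halfspace problem with at most $CP$ support points and flip rates in $\{0,\eta\}$ on which every $\tau$-minimizer satisfies*

$$\mathrm{err}(f)\ \ge\ \frac{J}{2(J+\Delta)}-\varepsilon .$$

*(b) Suppose that $\ell(0)<\infty$, and let $0<\rho<1/2$. Then (a) holds with $\bar\Delta=\ell(0)/2-H(\eta)$ in place of $\Delta$, for a problem in which one class lies in a ball of radius $\rho$ and the other is a single point at distance $1$ from its center.*

For $K=2$, the worst-case clean error over halfspace problems therefore lies between $\frac14\min\{1,J/\Delta\}$ and $\min\{1,J/\Delta\}$ for every smooth architecture. Table 1 evaluates the lower bound. For CE, $H$ is the binary entropy and $J=\log\big(1+\eta(1-\eta)^{(1-\eta)/\eta}\big)$.

*Table 1: The value of $J/(2(J+\Delta))$ in percent, rounded down.*

| Loss | $\ell(p)$ | $\eta=0.1$ | $\eta=0.2$ | $\eta=0.3$ | $\eta=0.4$ |
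|---|---|---|---|---|---|
| CE | $-\log p$ | 4.6 | 14.5 | 29.9 | 44.7 |
| Square | $(1-p)^2$ | 0.7 | 5.0 | 18.0 | 40.0 |
| GCE, $q=1/2$ | $2(1-\sqrt p)$ | 0.3 | 2.7 | 12.2 | 36.0 |
| MAE | $2(1-p)$ | 0 | 0 | 0 | 0 |

**Theorem 3 (ReLU Networks).** *Let the loss be admissible with $J>0$. There is $c_0=c_0(\ell,\eta)>0$ with the following property. For every ReLU architecture with $D\ge1$ hidden layers of width $W$, where $10\le W\le d$, there are a halfspace problem and $\tau>0$ such that every $\tau$-minimizer has $\mathrm{err}(f)\ge c_0/D$.*

**Corollary 1 (Characterization).** *Fix any architecture covered by Theorem 2 or 3. An admissible loss is noise-tolerant at level $\eta$ for it if and only if (1) holds.*

The failure is already visible with a sample size that is nearly linear in the number of parameters.

**Corollary 2 (Empirical Minimizers).** *Draw $N\ge C'P\log P$ independent examples from a problem of Theorem 2, where $C'=C'(\ell,\eta,\varepsilon)$. With probability at least $0.99$, every network within $\tau/2$ of the optimal empirical risk obeys the same lower bound.*

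Thus, for smooth architectures with unconstrained weights and $P\log P=o(N)$, empirical CE minimization has no uniform convergence rate over halfspace problems. This is a strong form of the suboptimality anticipated in [9]. The conjecture there concerns ReLU networks with bounded weights, which we do not settle.

### 3.2 Consistency

**Corollary 3.** *Let $K\ge3$. An admissible All-$k$ calibrated loss has $J>0$ at every level $\eta\in(0,1/2)$. It is therefore not noise-tolerant, at any level, for any architecture in Theorems 2 and 3.*

So among admissible losses, the conflict between robustness and All-$k$ calibration seen in [1, Table 1] is unavoidable for these networks.

### 3.3 How Label Noise Pins the Weights

A *scalar network* has the given hidden layers and a single output $w\cdot a+b$, where $a$ is the last hidden layer. Let $U$ be the manifold of its parameters with $\|(w,b)\|=1$. For ReLU we also require that the incoming weights and bias of each hidden unit form a unit vector. Every nonzero scalar network equals $\lambda g_u$ for some $\lambda>0$ and $u\in U$. Put $m=\dim U\le P$.

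A *site* of $u_0\in U$ is a zero $x_i$ of $g_{u_0}$, together with a line $\Lambda_i$ through it on which the zero is simple. We require $g_u(x)$ to be $C^1$ near $(u_0,x_i)$. A set of $m$ sites is *independent* if the differentials at $u_0$ of the maps $u\mapsto g_u(x_i)$ are linearly independent.

**Lemma 2.** *For every smooth architecture and every $M\ge m$, some $u_0\in U$ has $M$ distinct sites, any $m$ of which are independent.*

Fefferman [17] showed that a generic tanh network is determined by its input-output map. Lemma 2 is an infinitesimal statement of this kind that uses only a piece of the decision boundary. We derive it from Ax's theorem on exponentials [14].

Say that $g$ *cuts* a line at $y$ if $g(y)=0$, $g$ has finitely many zeros on the line, and its zero set in $\mathbb R^d$ has empty interior.

**Lemma 3 (Pinning).** *Suppose that $u_0$ has finitely many distinct sites, with lines $\Lambda_i$. There are $u\in U$ and disjoint compact segments $\Sigma_i\subset\Lambda_i$, each with a simple zero of $g_u$ at its midpoint, such that the following holds. For every independent set $I$, the set*

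$$\Gamma_I=\Big\{(v,(y_i)_{i\in I})\in U\times\prod_{i\in I}\Sigma_i:\ g_v\text{ cuts }\Lambda_i\text{ at }y_i\text{ for all }i\in I\Big\}$$

*is compact, and each tuple $(y_i)_{i\in I}$ occurs in it with only finitely many $v$.*

Compactness is the essential point. A network that follows the noise pattern at $m$ independent sites cannot send any normalized weight to infinity, so it cannot form an arbitrarily sharp hidden feature. The proof counts dimensions in an o-minimal structure, a method that Sontag [18] used for shattering problems.

## 4 Conclusion

Wang et al. [1] showed that approximating one-hot vectors is enough to control the effect of label noise. We proved a converse for admissible losses. In sigmoid, tanh and SiLU networks with unconstrained weights, a loss whose optimum leaves the one-hot vector has a worst-case clean error that stays bounded away from zero at every size. For two classes that error is determined, within a factor of four, by the single ratio $J/\Delta$.

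## References

[1] J. Wang, X. Zhou, D. Zhai, J. Jiang, X. Ji, X. Liu. $\epsilon$-Softmax: Approximating one-hot vectors for mitigating label noise. NeurIPS, 2024. arXiv:2508.02387.

[2] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[3] X. Zhou, X. Liu, J. Jiang, X. Gao, X. Ji. Asymmetric loss functions for learning with noisy labels. ICML, 2021.

[4] X. Zhou, X. Liu, C. Wang, D. Zhai, J. Jiang, X. Ji. Learning with noisy labels via sparse regularization. ICCV, 2021.

[5] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.

[6] Y. Mansour, R. Nock, R. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. ICML, 2023.

[7] P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. JASA, 2006.

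[8] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.

[9] Y. Kim, I. Ohn, D. Kim. Fast convergence rates of deep neural networks for classification. arXiv:1812.03599.

[10] Z. Zhang, L. Shi, D.-X. Zhou. Classification with deep neural networks and logistic loss. arXiv:2307.16792.

[11] F. Yang, S. Koyejo. On the consistency of top-k surrogate losses. ICML, 2020.

[12] D. Zhu, Y. Ying, T. Yang. Label distributionally robust losses for multi-class classification: Consistency, robustness and adaptivity. ICML, 2023.

[13] Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

[14] J. Ax. On Schanuel's conjectures. Annals of Mathematics, 1971.

[15] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. JAMS, 1996.

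[16] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[17] C. Fefferman. Reconstructing a neural net from its output. Revista Matemática Iberoamericana, 1994.

[18] E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. Neural Computation, 1997.

[19] M. DeGroot. Uncertainty, information, and sequential experiments. Annals of Mathematical Statistics, 1962.

## A Limitation and Discussion

The hard distribution depends on the architecture. Some dependence is unavoidable, because on a fixed finite distribution a large enough network approaches the Bayes risk. This order of quantifiers also reconciles our theorems with [8].

The construction uses very close points and very large output weights, and we give no numerical bound on either. The results concern global near-minimizers. They do not cover a fixed norm constraint or early stopping, and they do not say which network gradient descent finds.

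The lower bounds require a continuous loss, so they do not apply to the discontinuous $\epsilon$-softmax loss itself. For $K>2$ the upper and lower bounds vanish together but need not match. We do not know whether the factor $1/D$ in Theorem 3 is necessary.

## B Proof of Theorems

We use two published results.

**Ax's theorem [14].** Let $y_1,\dots,y_n$ be complex power series in $t_1,\dots,t_s$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial y_i/\partial t_j)$ over $\mathbb C$.

**O-minimality [15, 16].** Call a set *definable* if it is first-order definable in the real field with exponentiation. All our networks are definable jointly in their inputs and parameters. We use the following facts.

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
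- A definable set with empty interior is nowhere dense and has measure zero.
- A definable map with finite fibers has a domain of dimension at most that of its target.
- If $\pi:X\to Y$ is continuous and definable, then $Y$ has a finite partition into definable sets $E$ such that each $\pi^{-1}(E)$ is definably homeomorphic, over $E$, to a product $E\times F_E$ [16, Chapter 9].

### B.1 Proofs of Lemma 1 and Theorem 1

*Lemma 1.* We have $H(r)\le V(r)\le r\ell(0)$, so $0\le J\le J_K$. Condition (1) says that $H(\eta)=\eta\ell(0)$, which gives $J_K=0$.

Conversely, if $J=0$ then $H$ is linear on $[0,\eta]$. Let $p$ attain $H(\eta/2)$. The affine function $r\mapsto(1-r)\ell(p)+r\ell(1-p)$ lies above $H$ and touches it at $\eta/2$, so it equals $H$ on $[0,\eta]$. At $r=0$ this gives $p=1$, and at $r=\eta$ it gives (1). ∎

*Theorem 1.* Let $\bar r=\mathbb E\,r(x)$. Representability gives $\inf R\le V(\bar r)$.

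Fix $x$ and put $p=f(x)_{y(x)}$ and $r=r(x)$. Every other class has probability at most $1-p$. So the conditional risk is at least $(1-r)\ell(p)+r\ell(1-p)\ge H(r)$. If $f$ errs at $x$, then $p\le1/2$, and the same expression is at least

$$\tfrac12\ell(p)+\tfrac12\ell(1-p)\ge H(1/2)\ge H(r)+\Delta.$$

Concavity gives $H(r)\ge(r/\eta)H(\eta)$. Therefore

$$(\bar r/\eta)H(\eta)+\Delta\,\mathrm{err}(f)\le R(f)\le V(\bar r)+\tau,$$

which is the stated bound.

On a halfspace problem, the first hidden layer approximates a function that takes one value on each class. One steep sigmoid or tanh unit does this, as does a rescaled difference of two steep SiLU or ReLU units. One unit in each later layer keeps the two values distinct, and the output layer maps them to the required logits. ∎

### B.2 Proof of Lemma 2

Let there be $D$ hidden layers and $n$ hidden units in total. Write $z_l=W_la_{l-1}+b_l$ and $a_l=\sigma(z_l)$, with $a_0=x$. Let $z$ list all $n$ preactivations, and let $g=w\cdot a_D+b$.

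**Choice of $u_0$.** We require that:

- all weights are nonzero;
- $\partial_dg(0)\ne0$;
- for every nonzero $q\in\mathbb Q^n$, the gradients of $q\cdot z$ and $g$ at $0$ with respect to $(x_1,x_d)$ are linearly independent.

These are countably many conditions, each saying that an analytic function of the parameters is nonzero. It suffices to satisfy each one separately.

For generic parameters, the Jacobian of every $a_l$ with respect to $(x_1,x_d)$ has rank two at $0$. Given $q$, take a deepest unit with a nonzero coefficient. Varying its incoming weights changes $\nabla(q\cdot z)(0)$, so this gradient is generically nonzero. Varying $w$ leaves it fixed and moves $\nabla g(0)$ over the whole plane. So each condition can be met.

Now choose $b$ with $g(0)=0$, and normalize $(w,b)$ to obtain $u_0$. Near $0$ the zero set of $g$ is an analytic graph $Z$ over $(x_1,\dots,x_{d-1})$. Restrict all functions to $Z$, and regard them as elements of the fraction field of power series in these variables.

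**Algebraic independence on $Z$.** By the choice of $u_0$, the entries of $z$ are $\mathbb Q$-linearly independent modulo constants. Append $\omega_1x_1,\dots,\omega_{d-1}x_{d-1}$, choosing each real $\omega_j$ outside a countable set so that independence persists. The enlarged list has Jacobian rank $d-1$. Apply Ax's theorem and discard the $d-1$ added exponentials. This gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,z,e^{z})\ge n+d-1 .$$

Each preactivation is affine in the preceding layer. For each of the three activations, $e^{z}$ is algebraic over $\mathbb C(z,\sigma(z))$. Hence $\mathbb C(x,a_1,\dots,a_D)$ also has transcendence degree at least $n+d-1$.

This field has $n+d$ generators, and the equation $g=0$ expresses $a_{D,1}$ through the others. So *the inputs and all activations other than $a_{D,1}$ are algebraically independent on $Z$.*

**Differentiating in the parameters.** A dot denotes the derivative along a tangent vector of $U$ at $u_0$. Suppose that $\dot g=0$ on $Z$. We show that the vector is zero.

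For the sigmoid, tanh and SiLU respectively,

$$\sigma'=\sigma-\sigma^2,\qquad \sigma'=1-\sigma^2,\qquad \sigma'=\sigma+(\sigma-\sigma^2)/z .$$

Let $F_l=\mathbb C(x,a_1,\dots,a_l)$. Then $\sigma'(z_{l,j})$ is a polynomial of degree exactly two in $a_{l,j}$ over $F_{l-1}$. By induction, $\dot z_{l,j}\in F_{l-1}$. Therefore

$$\dot g=\dot b+\dot w\cdot a_D+\sum_jw_j\,\sigma'(z_{D,j})\,\dot z_{D,j}$$

is a polynomial in $a_D$ over $F_{D-1}$. Its quadratic part is $\sum_jc_ja_{D,j}^2$, where $c_j$ is a nonzero multiple of $\dot z_{D,j}$.

Substitute $a_{D,1}=-(b+\sum_{j\ge2}w_ja_{D,j})/w_1$. By algebraic independence, all coefficients of the result vanish. The coefficient of $a_{D,2}a_{D,3}$ is $2c_1w_2w_3/w_1^2$, so $c_1=0$. The squares then give $c_j=0$ for every $j$. Thus $\dot z_D=0$, and $(\dot w,\dot b)$ is parallel to $(w,b)$. Tangency to $U$ forces $(\dot w,\dot b)=0$.

Next suppose that $\dot z_{l+1}=0$ for some $1\le l<D$. For each $j$,

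$$0=\dot b_{l+1,j}+(\dot W_{l+1}a_l)_j+\sum_i(W_{l+1})_{ji}\,\sigma'(z_{l,i})\,\dot z_{l,i}.$$

The entries of $a_l$ are algebraically independent over $F_{l-1}$. The squares give $\dot z_l=0$, and the remaining terms give $\dot W_{l+1}=0$ and $\dot b_{l+1}=0$. Finally, $\dot z_1=\dot W_1x+\dot b_1=0$ gives $\dot W_1=0$ and $\dot b_1=0$.

**Choice of sites.** We have shown that the derivatives of $g$ along a basis of the tangent space are $m$ linearly independent analytic functions on $Z$. Their evaluation determinant at $m$ points is therefore a nonzero analytic function of those points. For $M$ generic points of $Z$ near $0$, all these determinants are nonzero. Take the lines parallel to the $x_d$-axis. ∎

### B.3 Proof of Lemma 3

Fix an independent set $I$. Define $\widetilde\Gamma_I$ like $\Gamma_I$, with whole lines in place of segments. It is definable and has finite fibers over $U$, so its dimension is at most $m$.

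Project $\widetilde\Gamma_I$ to $\prod_{i\in I}\Lambda_i\cong\mathbb R^m$, and partition $\mathbb R^m$ into definable sets $E$ over which this projection is a product $E\times F_E$. If $E$ has nonempty interior, the dimension bound makes $F_E$ finite. The union $O_I$ of the interiors of the sets $E$ is open and dense. A compact box inside one of these interiors has a compact preimage with finite fibers.

For $u$ near $u_0$, the implicit function theorem gives a simple zero $x_i(u)\in\Lambda_i$ of $g_u$ near each site. By independence, $u\mapsto(x_i(u))_{i\in I}$ is a local diffeomorphism. So the preimage of $O_I$ is open and dense near $u_0$. Choose $u$ in these preimages for all the finitely many $I$, and take short enough segments centered at the points $x_i(u)$. ∎

### B.4 Proof of Theorem 2

**Reduction to one output.** We use only the labels $1$ and $2$. For $z\in[-\infty,\infty]$ put

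$$\phi(z)=\ell\big(1/(1+e^{-z})\big),\qquad Q(z,s)=(1-s)\phi(z)+s\,\phi(-z).$$

These functions are continuous in $z$ with values in $[0,\infty]$, and $\min_zQ(z,s)=H(s)$. The risk of a scalar network $g$ is $\mathbb E\,Q(g(x),s(x))$, where $s(x)=\Pr(\tilde y=2\mid x)$.

Since $\ell$ is nonincreasing, the risk of $f$ is at least that of $g=h_1-h_2$. On a finite support the two infima agree, because the other output biases can tend to $-\infty$. If $f$ assigns a point $A$ to class 1 and a point $B$ to class 2, then

$$g(A)\ge0\ge g(B).\tag{2}$$

It therefore suffices to build a problem on which no scalar $\tau$-minimizer satisfies (2).

**The cost of a pair.** Let $t\in(0,1)$ attain $J$. A *pair* consists of two points with clean label 1. They have relative masses $1-t$ and $t$, and flip rates $0$ and $\eta$. Outputs $z,z'$ at these points cost

$$S(z,z')=(1-t)\phi(z)+t\,Q(z',\eta).$$

The infimum of $S$ over finite outputs is $tH(\eta)$, while $S(z',z')=Q(z',t\eta)\ge H(t\eta)$.

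Let $\kappa>0$ and $\Phi=H(t\eta)/(t(1-\eta))$. Choose finitely many real *levels* that divide $[-\infty,\infty]$ into closed intervals, on each of which $\min\{\phi,\Phi\}$ varies by less than $\kappa$. Let $G$ be their number. Small perturbations of the levels preserve this property.

Say that $(z,z')$ is *split at $c$* if $c$ lies strictly between $z$ and $z'$, and at least one of $z,z'$ is finite. We claim that

$$S(z,z')\ge H(t\eta)-\kappa\quad\text{if }(z,z')\text{ is split at none of the levels.}\tag{3}$$

If $\phi(z')\ge\Phi$, then $S\ge t(1-\eta)\Phi=H(t\eta)$. This covers $z'=-\infty$, because $H(t\eta)\le t\eta\,\ell(0)$. In the remaining cases, either $z'=+\infty$ or the two values lie in one interval. Both give $\phi(z)\ge\phi(z')-\kappa$, so $S(z,z')\ge S(z',z')-\kappa$. This proves (3).

**Constants for (a).** Choose positive $\mu<J/(J+\Delta)$ and $\beta<1/2$ such that $\mu\beta$ exceeds the claimed bound. Put

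$$R_0=(1-\mu)\,tH(\eta)+\mu H(1/2),\qquad \bar s=(1-\beta)\eta+\beta(1-\eta)<1/2 .$$

Since $(1-\mu)J>\mu\Delta$, we can fix $0<\kappa<\min\{1,H(t\eta)\}$ with

$$(1-\mu)(1-\kappa)\big(H(t\eta)-\kappa\big)+\mu H(\eta)\ge R_0.\tag{4}$$

Calibration gives $H(\bar s)<H(1/2)$. Hence there are distinct finite numbers $\zeta_0,\zeta_1,\zeta_2$ with

$$R_1:=(1-\mu)S(\zeta_0,\zeta_1)+\mu\,Q(\zeta_2,\bar s)<R_0.$$

Set $\tau=(R_0-R_1)/4$. None of these constants depends on the architecture.

**The distribution.** Let $M=\lceil Gm/\kappa\rceil$. Apply Lemmas 2 and 3 with $M+1$ sites to obtain $u$ and segments with midpoints $x_0,\dots,x_M$. Number them so that $x_0$ has the largest norm. Then $x_0\cdot x_i<\|x_0\|^2$ for $i\ge1$.

For small $\delta>0$, the network $g^\circ=g_u/\delta$ takes the values $\zeta_0,\zeta_1,\zeta_2$ on every segment, at points that tend to its midpoint as $\delta\to0$. Fix a small $\delta$. On each of $\Sigma_1,\dots,\Sigma_M$, place a pair of total mass $(1-\mu)/M$ at the points where $g^\circ$ equals $\zeta_0$ and $\zeta_1$.

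Call $v\in U$ *exceptional* if, for some independent $I\subset\{1,\dots,M\}$, the network $g_v$ cuts each $\Lambda_i$, $i\in I$, at a point of the $i$-th pair. By Lemma 3 there are finitely many exceptional $v$, and their zero sets are nowhere dense. Choose $A$ near $x_0$, outside these zero sets, with $Q(g^\circ(A),\bar s)<Q(\zeta_2,\bar s)+\tau/2$.

Let $B=A+\xi x_0$, where $\xi>0$. Give $A$ clean label 1 and mass $\mu(1-\beta)$. Give $B$ clean label 2 and mass $\mu\beta$. Both have flip rate $\eta$.

A hyperplane orthogonal to $x_0$ separates $B$ from all the other points. So this is a halfspace problem with $2M+2=O(P)$ points. For small $\xi$, the risk of $g^\circ$ is at most $R_1+\tau$.

**Networks satisfying (2) have larger risk.** We show that, for small $\xi$, every network satisfying (2) has risk above $R_0-\tau$.

Suppose not. Take $\xi_n\to0$ and networks $g_n$ that satisfy (2) for the corresponding $B_n$ and have risk at most $R_0-\tau$. Pass to a subsequence along which the outputs at every pair converge in $[-\infty,\infty]$. From now on, splitting refers to these limits.

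Call $c$ *generic* if no $g_n$ equals $c$ on a nonempty open subset of $\mathbb R^d$ or of some $\Lambda_i$. All but countably many $c$ are generic, so we may assume that the levels are.

*Claim. For a generic $c$, the pairs split at $c$ contain no independent set.*

Suppose that they contain one, $I$. For large $n$, write $g_n-c=\lambda_ng_{v_n}$ with $\lambda_n>0$ and $v_n\in U$. This function changes sign on each $\Sigma_i$, $i\in I$, so it cuts $\Lambda_i$ there. By compactness of $\Gamma_I$, along a subsequence $v_n\to v$, where $g_v$ also cuts each of these lines. There are two cases.

- *The $\lambda_n$ have a bounded subsequence.* Then a subsequence of $g_n$ converges locally uniformly. By (2), the outputs at $A$ and $B_n$ both tend to $0$. The lower limit of the risk is at least $(1-\mu)tH(\eta)+\mu\phi(0)\ge R_0$, a contradiction.
- *$\lambda_n\to\infty$.* Each split pair has a point where $g_n$ stays bounded, and $g_v$ vanishes at that point. So $v$ is exceptional. But (2) gives $g_{v_n}(A)\ge-c/\lambda_n\ge g_{v_n}(B_n)$, and hence $g_v(A)=0$. This contradicts the choice of $A$.

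This proves the claim.

Any $m$ sites are independent, so at most $Gm\le\kappa M$ pairs are split at some level. The other pairs satisfy (3). The points $A$ and $B_n$ cost at least $H(\eta)$ per unit mass. By (4), the lower limit of the risk is at least $R_0$, again a contradiction.

For small $\xi$, every $\tau$-minimizer has risk at most $R_1+2\tau<R_0-\tau$. It therefore errs at $A$ or at $B$, and its clean error is at least $\mu\beta$. This proves (a).

**Proof of (b).** Take $\mu<J/(J+\bar\Delta)$ such that $\mu/2$ exceeds the claimed bound. Choose distinct finite $\zeta_0,\zeta_1$ and a number $R_0$ with

$$R_1:=(1-\mu)S(\zeta_0,\zeta_1)+\mu\,\ell(0)/2\ <\ R_0\ <\ (1-\mu)H(t\eta)+\mu H(\eta).$$

Choose $\kappa$, $\tau$, $M$, $u$ and the pairs as before. This time we let $\delta$ tend to zero.

Let $U^*$ consist of $u$ and all $v$ for which $g_v$ cuts $m$ of the lines at their midpoints. This set is finite, and the corresponding zero sets have measure zero. So some ray $\mathbb R_+e$, with $\|e\|=1$, meets each of them in a null definable set, which must be finite. Take $T$ larger than the norms of all these intersection points and of all points of the segments.

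Put $A=Te$ and $B=(T/\rho)e$. Give them clean labels 1 and 2, mass $\mu/2$ each and flip rate $\eta$. Every $g_v$ with $v\in U^*$ has the same nonzero sign at $A$ and $B$. In particular, the risk of $g_u/\delta$ tends to $R_1$ as $\delta\to0$.

Suppose that $\delta_n\to0$ and that $g_n$ satisfies (2) with risk at most $R_0-\tau$. Pass to limits as before. If $m$ pairs are split at a generic level $c$, then along a subsequence $g_n-c=\lambda_ng_{v_n}$ with $v_n\to v$. The pairs shrink to the midpoints, so $v\in U^*$.

The two points of a split pair merge while their limiting outputs differ, so $\lambda_n\to\infty$. Hence $g_n(A)$ and $g_n(B)$ tend to the same infinity, contradicting (2). So fewer than $m$ pairs are split at each level, and (3) and (4) give the same contradiction as in (a).

For small $\delta$, every $\tau$-minimizer therefore errs at $A$ or $B$. Finally, rescale the inputs by $\rho/T$. This does not change the class of networks. ∎

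### B.5 Proof of Theorem 3

**The network $u_0$.** Choose distinct unit vectors $p_1,\dots,p_D\in\mathbb R^W$ with last coordinate zero. For each $l$, the rays from $p_l$ through the other $p_k$ meet the subspace $p_l^\perp$ in a finite set.

Take a simplex in $p_l^\perp$ with $0$ in its interior, whose $W$ vertices have nonzero last coordinates, at least five of each sign. Dilate it until its interior contains that finite set. Let $M_l(y)$ be the coordinates of $y-p_l$ in the basis of vectors from $p_l$ to the vertices. Then $M_l$ is an invertible affine map, $M_l(p_l)=0$, and all entries of $M_l(p_k)$ are positive for $k\ne l$.

Set $z_1=M_1(x_1,\dots,x_W)$ and $z_{l+1}=M_{l+1}M_l^{-1}(a_l)$. Let the output be the last coordinate of $M_D^{-1}(a_D)$. Rescale the units and the output by positive factors to obtain $u_0\in U$.

Near the input $(p_l,0)$, and for parameters near $u_0$, every unit outside layer $l$ is active. There,

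$$g=\gamma_0+\sum_{j=1}^W\gamma_j\max\{z_{l,j}(x),0\},$$

where $z_l$ is affine in $x$. At $u_0$ we have $\gamma_0=0$, and $\gamma_1,\dots,\gamma_W$ are nonzero, with at least five of each sign.

Call $T\subset\{1,\dots,W\}$ *mixed* if the $\gamma_j$, $j\in T$, take both signs. At least $15/16$ of all subsets are mixed. For mixed $T$, the zeros of $g_{u_0}$ near $(p_l,0)$ with $z_{l,j}>0$ on $T$ and $z_{l,j}<0$ off $T$ form a nonempty open piece of a hyperplane. Choose $2d$ sites on this piece, any $d$ of them affinely independent. Do this for every $l$ and every mixed $T$.

**Large sets of sites contain an independent set.** Fix a set of sites. Call a mixed $T$ *good* for layer $l$ if the set contains at least $d$ of its $2d$ sites. Suppose that, in every layer, more than $3/4$ of all $2^W$ subsets are good. We show that a tangent vector with $\dot g=0$ on the set must be zero.

Fix $l$. Use the affine coordinates $y_j=z_{l,j}$ for $j\le W$, evaluated at $u_0$, and $y_j=x_j$ for $j>W$. Write the derivative of $\gamma_jz_{l,j}$ as $\alpha_{j0}+\sum_k\alpha_{jk}y_k$. For good $T$, the affine function $\dot g$ vanishes on the whole hyperplane, so for some $\lambda_T$,

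$$\dot\gamma_0+\sum_{j\in T}\Big(\alpha_{j0}+\sum_k\alpha_{jk}y_k\Big)=\lambda_T\sum_{j\in T}\gamma_jy_j .$$

Let $1\le j\le W$ and $0\le k\le d$ with $k\ne j$. More than half of the subsets that avoid $k$ are good, so two of them differ only in $j$. Comparing their equations gives $\alpha_{jk}=0$.

Any two indices lie in a common good subset, so $\alpha_{jj}/\gamma_j$ does not depend on $j$. It also follows that $\dot\gamma_0=0$. In particular, each $\dot z_{l,j}$ is a multiple of $z_{l,j}$.

Now argue by induction on $l$. Suppose that the parameters of the earlier layers have zero derivative. When those layers are active, the input to layer $l$ is a surjective affine function of $x$. So the derivative of the incoming vector of each unit in layer $l$ is parallel to that vector, and the normalization makes it zero. For $l=D$ the relations above then show that $(\dot w,\dot b)$ is parallel to $(w,b)$, so it vanishes too. Thus the set contains $m$ independent sites.

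Conversely, suppose that a set contains no independent set. In some layer, at least $3/16$ of all subsets are then mixed but not good, and each of these has at least $d+1$ sites outside the set. There are at most $2dD\,2^W$ sites in total. So even after one site is discarded, at least a fraction $1/(11D)$ of the remaining sites lies outside the set.

**Comparison of risks.** Use the notation of B.4. The minimizers of $S$ on $[-\infty,\infty]^2$ have $z=+\infty$. Their values $z'$ lie in a compact subset of $\mathbb R$, because $J>0$ gives $Q(\pm\infty,\eta)>H(\eta)$ by Lemma 1. Choose $c_1$ above this compact set. By compactness there is $J'>0$, depending only on $(\ell,\eta)$, such that

$$S(z,z')\ge tH(\eta)+J'\quad\text{unless}\quad z>c_1+1\ \text{ and }\ -\infty<z'<c_1 .$$

In particular, this bound holds for every pair that is not split at a given $c\in[c_1,c_1+1]$.

Run the construction of Theorem 2(a) with the present sites, $\beta=1/3$ and $\mu=J'/(J'+11D\Delta)$. Define $R_0$, $R_1$ and $\tau$ as there. The claim in that proof used only Lemma 3, so it still holds. Apply it to one generic $c\in[c_1,c_1+1]$. At least a fraction $1/(11D)$ of the pairs is not split at $c$. So the lower limit of the risk is at least

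$$(1-\mu)\Big(tH(\eta)+\frac{J'}{11D}\Big)+\mu H(\eta)=R_0 .$$

This replaces (4) and gives the same contradiction. Every $\tau$-minimizer therefore has clean error at least $\mu/3\ge c_0/D$, where $c_0=J'/(3J'+33\Delta)$. ∎

### B.6 Proofs of the Corollaries

*Corollary 1.* Combine Lemma 1 with Theorems 1, 2 and 3. ∎

*Corollary 2.* The law of $(x,\tilde y)$ has $O(P)$ atoms, each of mass $\Omega(1/P)$, with constants depending only on $(\ell,\eta,\varepsilon)$. Fix $\nu>0$. By the Chernoff and union bounds, $N\ge C'P\log P$ examples make all empirical masses correct within a factor $1\pm\nu$, with probability at least $0.99$.

Since $\ell\ge0$, the empirical risk of every network is then within the same factor of its risk. A network within $\tau/2$ of the empirical optimum satisfies

$$R(f)\le\frac{(1+\nu)\inf R+\tau/2}{1-\nu}.$$

Since $\inf R\le\ell(1/2)$, the right side is at most $\inf R+\tau$ for small $\nu$. ∎

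*Corollary 3.* Suppose that $J=0$, and take the label distribution $(1-\eta,\,2\eta/3,\,\eta/3,\,0,\dots,0)$. As in B.1, every output has risk at least $H(\eta)=\eta\ell(0)$. Outputs that tend to $e_1$ and rank class 3 above class 2 approach this value. So the loss is not top-2 calibrated. The second statement follows from Corollary 1. ∎
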